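# The Effective Dimension of Localized Diffusion Models under Arbitrary Noise Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A localized diffusion model computes each component of the score from a small set of coordinates. The size of this set, the effective dimension, replaces the ambient dimension in the statistical rate. The known construction noises all coordinates at the same speed and reads a ball in the dependency graph. We determine how far the effective dimension can be lowered when each coordinate has its own noise schedule and may read any set. For strongly log-concave graphical models and localization error $\varepsilon$, the answer is the *strong coloring number* of the graph at a radius of order $\log(1/\varepsilon)$. Hence the effective dimension can be made independent of the ambient dimension exactly on graph classes of bounded expansion. On the $\nu$-dimensional lattice with condition number $\kappa$, the optimum for models that generate in $T$ stages is $\Theta((\sqrt\kappa\log(1/\varepsilon))^{a_T})$, where $1/a_T=\nu^{-1}+\dots+\nu^{-T}$. The exponent decreases from $\nu$ to $\nu-1$, and no schedule does better. The same powers of $\log(1/\varepsilon)$ are necessary for one fixed Gaussian field, even if the model is tailored to it.

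## 1 Introduction

Sparse conditional dependence makes score estimation feasible in high dimension. Gottwald, Liu, Marzouk, Reich and Tong [1] consider smooth, strongly log-concave Markov random fields on graphs of polynomial growth. They prove that a component of the noised score can be computed from a ball of radius $r$, with a localization error exponentially small in $r$. With $N$ samples and smoothness $\gamma$, their statistical error per coordinate is of order $N^{-2\gamma/(d_{\rm eff}+2\gamma)}$ up to logarithms, where $d_{\rm eff}$ is the number of coordinates read. On the $\nu$-dimensional lattice, their construction reaches localization error $\varepsilon$ with $d_{\rm eff}$ of order $\log^\nu(1/\varepsilon)$.

Since $d_{\rm eff}$ sits in the exponent, it is natural to ask how small it can be. Two choices in [1] are not dictated by the data: the receptive fields are balls, and all coordinates share one noise level. The decomposition of the loss into low-dimensional problems needs neither. It only needs the coordinates to be noised independently, and coordinate-dependent schedules are already used in practice [2, 3, 4].

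We optimize over both choices. A coordinate that has been generated screens off the coordinates behind it, and one that is still pure noise need not be read. A good schedule exploits both facts. Our main result, Theorem 3.1, measures the possible gain on every graph by the strong coloring numbers of structural graph theory. Its lower bound covers all schedules, including those in which coordinates pause and overtake one another.

It follows that polynomial growth, and even bounded degree, are unnecessary for dimension-free localization. The exact condition is bounded expansion. For example, $d_{\rm eff}=O(\log(1/\varepsilon))$ suffices on every planar graph.

On lattices we also find the trade-off between effective dimension and sequential depth. With $T$ stages of ordinary diffusion, the optimal $d_{\rm eff}$ is of order $(\sqrt\kappa\log(1/\varepsilon))^{a_T}$, with the following exponents.

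| | $T=1$ | $T=2$ | $T=3$ | any schedule |
|---|---|---|---|---|
| $\nu=1$ | $1$ | $1/2$ | $1/3$ | $0$ |
| $\nu=2$ | $2$ | $4/3$ | $8/7$ | $1$ |
| $\nu=3$ | $3$ | $9/4$ | $27/13$ | $2$ |

Section 2 defines the models and the graph parameters. Section 3 treats general graphs and Section 4 treats lattices. The proofs are in the appendices.

### 1.1 Related work

#### 1.1.1 Locality and noise schedules

For a common noise level, Hu et al. [5] relate local denoising to conditional mutual information. Kang, Chen and Cheng [6] prove locality at the Chebyshev rate for Gaussian fields. Huang, Li and Montanari [7] characterize the success of masked diffusion with a random order and ball-shaped windows, for a class of models on sparse random graphs. Tsui, Gu and Liu [8] relate the number of parallel decoding steps to treedepth. Our question differs in that the size of the receptive field is minimized over all schedules.

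Our upper bound uses a correlation estimate that tolerates unequal noise levels. It combines two known devices, the polynomial approximation of Demko, Moss and Smith [9] and the Helffer–Sjöstrand representation [10].

#### 1.1.2 Orderings and coloring numbers

The exact sparsity of triangular transport maps is governed by graph elimination, as shown by Spantini, Bigoni and Marzouk [11]. On a square lattice, an exact autoregressive representation needs a window proportional to the side length in every order [12]. Approximations with small conditioning sets are constructed in [13, 14]. Retaining only short fill paths is the principle of level-based incomplete factorization [15], and our upper bound follows it. Our lower bounds show that this principle is essentially optimal, even when coordinates may be revealed gradually.

Strong coloring numbers are due to Kierstead and Yang [16]. We use Zhu's characterization of bounded expansion [17] and the planar bound of van den Heuvel et al. [18]. The latter authors also note a linear lower bound for the square grid, which is the case $\nu=2$, $T=\infty$ of Theorem 4.1. We know of no earlier determination of the exponents for $1<T<\infty$. Our lattice schedule is a form of nested dissection [19], and the matching lower bound uses canonical paths [20].

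### 1.2 Notation

- Graphs. $\mathsf G=(\mathsf V,\mathsf E)$ is finite, $D=|\mathsf V|$, and each vertex carries one real coordinate. The length of a path is its number of edges. We write $[n]=\{1,\dots,n\}$.
- Constants. We fix $0<m<M$ and put
$$\kappa=\frac Mm,\qquad \rho=\mathrm e^{-\theta}=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad C_\kappa=2+4\log(\kappa+1).$$
Then $\cosh\theta=(M+m)/(M-m)$ and $\theta\ge2/\sqrt\kappa$. For $\kappa\ge2$ also $\theta\le3/\sqrt\kappa$.

## 2 Noise schedules and localized distributions

### 2.1 Coordinate-wise schedules

Let $\mathcal P(\mathsf G)$ be the set of probability densities $\mathrm e^{-U}$ on $\mathbb R^{\mathsf V}$ with $U\in C^2$ and
$$mI\preceq\nabla^2U\preceq MI,\qquad \partial_i\partial_jU=0\quad\text{for distinct nonadjacent }i,j.$$
This is the class of [1, Theorem 2.1].

**Definition 2.1.** A *schedule* is a family of continuous nondecreasing functions $\lambda_j:[0,1]\to[0,\infty]$, $j\in\mathsf V$, with $\lambda_j(0)=0$ and $\lambda_j(1)=\infty$. A *design* is a schedule together with receptive fields $\mathcal N_j\subseteq\mathsf V$, where $j\in\mathcal N_j$. Its effective dimension is $d_{\rm eff}=\max_j|\mathcal N_j|$.

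Time runs in the direction of generation, and $\lambda_j(t)$ is a signal-to-noise ratio. For $X\sim p$ and an independent standard Gaussian vector $\xi$, the state at time $t$ is distributed as
$$Y_j(t)=X_j+\lambda_j(t)^{-1/2}\xi_j .$$
A coordinate with $\lambda_j(t)=0$ is unobserved.

A map $\phi:\mathsf V\to[T]$ defines a *$T$-stage schedule*. The coordinates with $\phi=1$ rise together from $0$ to $\infty$, then those with $\phi=2$, and so on. We write $T=\infty$ when the number of stages is unrestricted. The model of [1] has $T=1$, and autoregressive models have one coordinate per stage.

### 2.2 Localization error

Let $\tau_j(\ell)=\min\{t:\lambda_j(t)=\ell\}$ be the time at which $j$ reaches level $\ell$. Define
$$\Delta_j(\ell)=\mathbb E\,\big|\mathbb E[X_j\mid Y(t)]-\mathbb E[X_j\mid Y_{\mathcal N_j}(t)]\big|^2\quad\text{at }t=\tau_j(\ell),\qquad e_j=\frac12\int_0^\infty\Delta_j(\ell)\,\mathrm d\ell. \tag{2.1}$$

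This extends the localization error of [1]. For the Ornstein–Uhlenbeck process at time $u$, put $\alpha=\mathrm e^{-u}$ and $\sigma^2=1-\alpha^2$. Then $\ell=\alpha^2/\sigma^2$ and $|\mathrm d\ell|=2\alpha^2\sigma^{-4}\mathrm du$, and the score is $s_j(y)=(\alpha\mathbb E[X_j\mid y]-y_j)/\sigma^2$. Therefore
$$e_j=\int_0^\infty\|s_j-s_j^*\|_{L^2(p_u)}^2\,\mathrm du,$$
where $s_j^*$ is the best approximation of $s_j$ that reads only $\mathcal N_j$. The sum $\sum_je_j$ is the localization term in the Girsanov bound of [1, Proposition 3.1].

The quantity we study is
$$\mathcal E(\mathsf G,k)=\inf_{\text{designs with }d_{\rm eff}\le k}\ \sup_{p\in\mathcal P(\mathsf G)}\ \max_{j\in\mathsf V}e_j .$$
We write $\mathcal E_T(\mathsf G,k)$ when only $T$-stage schedules are allowed. As in [1], the design is chosen from the graph. Designs chosen from the target are treated in Section 4.2.

### 2.3 Strong coloring numbers

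**Definition 2.2.** Let $\phi:\mathsf V\to\mathbb R$. The set $R_r^\phi(j)$ consists of the vertices $i$ with $\phi(i)\le\phi(j)$ that are joined to $j$ by a path of length at most $r$ whose interior vertices all satisfy $\phi\ge\phi(j)$. Put
$$\operatorname{scol}_r^T(\mathsf G)=\min_{\phi\text{ with at most }T\text{ values}}\ \max_j|R_r^\phi(j)|,\qquad \operatorname{scol}_r=\operatorname{scol}_r^\infty .$$

We always have $j\in R_r^\phi(j)$, and walks may replace paths in the definition. For $T=1$, the sets $R_r^\phi(j)$ are balls. Breaking ties in $\phi$ can only shrink them, so $\operatorname{scol}_r$ is the usual strong $r$-coloring number [16].

## 3 The optimal effective dimension

### 3.1 Upper and lower bounds

**Theorem 3.1.** *Let $\mathsf G$ be any finite graph, let $k,r\ge1$ be integers, and let $T\in\mathbb N\cup\{\infty\}$.*

*(a) If $k\ge\operatorname{scol}_{r-1}^T(\mathsf G)$, then*
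$$\mathcal E(\mathsf G,k)\le\mathcal E_T(\mathsf G,k)\le C_\kappa\,\rho^{2r}.$$

*(b) If $k<\operatorname{scol}_r^T(\mathsf G)$, then*
$$\mathcal E_T(\mathsf G,k)\ge\frac{\rho^{2r}}{500\,\kappa r^2}.$$

*(c) If $k<\operatorname{scol}_r(\mathsf G)$, then*
$$\mathcal E(\mathsf G,k)\ge\frac1{500\,\kappa r^2}\max\Big\{\frac{\rho^{2r}}{kr},\ \frac{\rho^{4r}}4\Big\}.$$

*The lower bounds hold already for Gaussian targets.*

Appendix A contains the proof. Part (a) uses the stages of an optimal $\phi$ and the fields $\mathcal N_j=R_{r-1}^\phi(j)$. The difficulty in (c) is that a general schedule defines no order, since the vertices may pass different levels in different orders. We show that a small error lets each vertex select its own moment, in such a way that ordering by these moments gives $R_r^\phi(j)\subseteq\mathcal N_j$ for all $j$.

**Remark 3.2.** Let $r$ be the first radius at which the relevant coloring number exceeds $k$. Then (a) and (b) determine $\mathcal E_T$ up to a factor polynomial in $r$ and $\kappa$. Parts (a) and (c) determine $\mathcal E$ up to a factor polynomial in $r$, $\kappa$ and $k$. In particular $\mathcal E=\rho^{(2+o(1))r}$ for fixed $\kappa$ when the coloring numbers grow subexponentially. On all graphs, the second term in (c) identifies the exponent within a factor of two.

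### 3.2 Graphs that admit dimension-free localization

A class of graphs has *bounded expansion* if, for each $r$, there is a uniform bound on the average degree of the graphs obtained from its members by contracting disjoint connected subgraphs of radius at most $r$ and deleting the other vertices. Examples are bounded-degree classes and classes that exclude a minor.

**Corollary 3.3.** *Let $\mathcal C$ be a class of finite graphs.*

1. *$\sup_{\mathsf G\in\mathcal C}\mathcal E(\mathsf G,k)\to0$ as $k\to\infty$ if and only if $\mathcal C$ has bounded expansion.*
2. *The same holds with $\mathcal E_1$ in place of $\mathcal E$ if and only if $\mathcal C$ has bounded degree.*
3. *On a planar graph, $\max_je_j\le\varepsilon<1$ is attainable with $d_{\rm eff}\le1+\frac54\sqrt\kappa\log(C_\kappa/\varepsilon)$.*

*Proof.* By [17], $\mathcal C$ has bounded expansion if and only if $\sup_{\mathcal C}\operatorname{scol}_r<\infty$ for every $r$. In that case (a) gives the limit. If the supremum is infinite for some $r$, then (c) gives $\sup_{\mathcal C}\mathcal E(\mathsf G,k)\ge\rho^{4r}/(2000\kappa r^2)$ for all $k$. The second claim follows in the same way from (a) and (b), because $\operatorname{scol}_r^1$ is the size of the largest ball. Finally, planar graphs satisfy $\operatorname{scol}_s\le5s+1$ [18, Theorem 1.5]. Apply (a) with $r-1=\lfloor\log(C_\kappa/\varepsilon)/(2\theta)\rfloor$. ∎

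## 4 Lattice models

In this section $\mathsf G$ is the nearest-neighbor graph on $[n]^\nu$, and
$$a_T=\Big(\sum_{s=1}^T\nu^{-s}\Big)^{-1},\qquad a_1=\nu,\qquad a_\infty=\nu-1 .$$

### 4.1 Trade-off between stages and effective dimension

**Theorem 4.1.** *There are constants $c_\nu,C_\nu>0$ such that, for all $r\ge1$ and $T\in\mathbb N\cup\{\infty\}$,*
$$\operatorname{scol}_r^T([n]^\nu)\le C_\nu r^{a_T},\qquad\text{and}\qquad \operatorname{scol}_r^T([n]^\nu)\ge c_\nu r^{a_T}\quad\text{if }n\ge r.$$

This is proved in Appendix B.1. The schedule first generates a coarse system of walls, and then finer walls inside each sealed cell.

**Corollary 4.2.** *Let $\kappa\ge2$, $\varepsilon\le\kappa^{-C}$ and $n\ge\sqrt\kappa\log(1/\varepsilon)$, where $C$ is a large absolute constant. The least $k$ with $\mathcal E_T(\mathsf G,k)\le\varepsilon$ is*
$$\Theta\big((\sqrt\kappa\log(1/\varepsilon))^{a_T}\big),$$
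*with constants depending only on $\nu$. For $\mathcal E$, the same holds with exponent $\nu-1$.*

*Proof.* Put $r_\varepsilon=\theta^{-1}\log(1/\varepsilon)$, which is at most $n$ and is of order $\sqrt\kappa\log(1/\varepsilon)$. Theorem 3.1(a) with $r-1=\lfloor r_\varepsilon\rfloor$ gives error at most $C_\kappa\varepsilon^2\le\varepsilon$. With $r=\lfloor r_\varepsilon/8\rfloor\ge1$, both lower bounds are at least $\sqrt\varepsilon/(2000\kappa r_\varepsilon^2)>\varepsilon$. Now apply Theorem 4.1. ∎

For $\nu\ge2$ we have $a_T-(\nu-1)=(\nu-1)/(\nu^T-1)$, and the constants above do not depend on $T$. Thus $\log_\nu\log r_\varepsilon+O(1)$ stages are necessary and sufficient to come within a constant factor of the best schedule. This number does not grow with $D$.

### 4.2 A single Gaussian target

The hard target in Theorem 3.1 depends on the design. One might hope that a design tailored to a given target does better. The next theorem rules this out for the lattice field used in the experiments of [1, Appendix B.1].

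**Theorem 4.3.** *Let $p=\mathsf N(0,(I+g\mathsf L)^{-1})$, where $\mathsf L$ is the graph Laplacian of $[n]^\nu$ and $g>0$. There is $c=c(\nu,g)>0$ with the following property. If $\mathrm e^{-n}\le\varepsilon<1$ and a $T$-stage design satisfies $\sum_je_j\le\varepsilon D$, then*
$$d_{\rm eff}\ge c\,\log^{a_T}(1/\varepsilon).$$
*For an arbitrary schedule, the same holds with exponent $\nu-1$. The receptive fields may vary measurably with the noise level. The design may also be random and independent of $(X,\xi)$, in which case the error is averaged over the design and $d_{\rm eff}$ is an almost sure bound on the field sizes.*

Appendix B.2 gives the proof. Theorems 3.1(a) and 4.1 show that these exponents are attained.

For autoregressive models the bounds apply to the generated law itself. Let $p$ be Gaussian, fix any order, and let $q=\prod_jq_j(x_j\mid x_{A_j})$, where each $A_j$ precedes $j$. Let $v_j=\operatorname{Var}(X_j\mid X_{A_j})$, and let $w_j$ be the variance of $X_j$ given all earlier coordinates. The chain rule gives
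$$\operatorname{KL}(p\|q)\ge\frac12\sum_j\log\frac{v_j}{w_j}=\frac12\sum_j\int_0^\infty\Big(\frac{v_j}{1+\ell v_j}-\frac{w_j}{1+\ell w_j}\Big)\mathrm d\ell=\sum_je_j,$$
where the design has one coordinate per stage and $\mathcal N_j=A_j\cup\{j\}$. This proves the following statement, which covers Vecchia approximations and sparse inverse triangular maps.

**Corollary 4.4.** *For the target and range of $\varepsilon$ in Theorem 4.3, $\operatorname{KL}(p\|q)\le\varepsilon D$ implies $1+\max_j|A_j|\ge c\log^{\nu-1}(1/\varepsilon)$, for every order and every choice of conditionals.*

**Remark 4.5.** (1) Outside the autoregressive case, our lower bounds concern the score error and not the generated law. Some restriction of this kind is unavoidable, since Langevin dynamics reads only nearest neighbors and converges to $p$.

(2) Balancing $\mathrm e^{-cr}$ against $N^{-2\gamma/(d_{\rm eff}+2\gamma)}$ with $d_{\rm eff}\asymp r^a$ gives $\exp(-\Theta((\log N)^{1/(a+1)}))$. In a bound of the form of [1, Theorem 3.4], a change of schedule and receptive fields can therefore move the exponent from $1/(\nu+1)$ at most to $1/\nu$. We do not prove a statistical bound for staged models here.

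## 5 Conclusions

With a common noise level, the effective dimension is governed by the volume of balls. With the best schedule, it is governed by the strong coloring numbers. On lattices this saves exactly one power of the localization radius, and very few stages suffice to obtain the saving.

Two questions remain. We do not know whether the factor $1/k$ in Theorem 3.1(c) can be removed, which matters for the exponent only when the coloring numbers grow at least exponentially. We also do not treat forward processes that mix coordinates, such as noising in a wavelet basis.

## Appendix A. Proofs in Section 3

### A.1 A correlation estimate

**Lemma A.1.** *Let $\mathrm e^{-U}\in\mathcal P(\mathsf G)$ and $\mu\propto\mathrm e^{-\Psi}$, where $\Psi(x)=U(x)+\frac12\sum_i\lambda_i(x_i-y_i)^2$ and $0\le\lambda_i<\infty$. If every vertex of $B\subset\mathsf V$ has distance at least $r\ge1$ from $j$, then*
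$$\operatorname{Var}_\mu\big(\mathbb E_\mu[X_j\mid X_B]\big)\le\frac1{\cosh^2(r\theta)}\min\Big\{\frac1{m+\lambda_j},\ \frac{(M+m)^2}{m(m+\lambda_j)^2}\Big\}.$$

*Proof.* All expectations are under $\mu$. Put $c=(M+m)/2$ and $\beta=1/\cosh\theta$, so that $\|cI-\nabla^2U\|\le\beta c$ and $1-\beta=m/c$. Let $\mathcal W$ be the completion of the smooth compactly supported vector fields under
$$\langle u,v\rangle=\sum_i\mathbb E\big[\nabla u_i\cdot\nabla v_i+(c+\lambda_i)u_iv_i\big].$$
It contains the constant fields. Define a self-adjoint operator $K$ on $\mathcal W$ by
$$\langle Ku,v\rangle=\mathbb E\big[u^\top(cI-\nabla^2U)v\big].$$
Then $\|K\|\le\beta$. The inner product is a direct sum over components. Hence, if the nonzero components of $u$ lie in $S$, those of $Ku$ lie within distance one of $S$. Set
$$a(u,v)=\langle(I-K)u,v\rangle=\mathbb E\Big[\sum_i\nabla u_i\cdot\nabla v_i+u^\top\nabla^2\Psi\,v\Big].$$

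Let $\delta u=\nabla\Psi\cdot u-\operatorname{div}u$. For smooth compactly supported fields and $f\in C^1$, integration by parts gives
$$\mathbb E[f\,\delta u]=\mathbb E[\nabla f\cdot u],\qquad \mathbb E[\delta u\,\delta v]=\mathbb E\Big[\sum_{i,l}\partial_lu_i\,\partial_iv_l+u^\top\nabla^2\Psi\,v\Big].$$
Thus $\delta$ extends continuously to $\mathcal W$, and

- $\mathbb E[(\delta u)^2]\le a(u,u)$;
- $\mathbb E[\delta u\,\delta\nabla\psi]=a(u,\nabla\psi)$ for $\psi\in C_c^\infty$;
- $\mathbb E[\delta u\mid X_B]=0$ if $u_i=0$ for all $i\in B$.

Let $w$ be the $j$th basis vector divided by $c+\lambda_j$, and put $u^*=(I-K)^{-1}w$. Then $a(u^*,v)=\mathbb E[v_j]=\mathbb E[X_j\delta v]$ for all $v$. So $\delta u^*-X_j$ is orthogonal to every $\delta\nabla\psi$. These functions are dense in the mean-zero subspace of $L^2(\mu)$ [21], and hence $\delta u^*=X_j-\mathbb EX_j$. The Brascamp–Lieb inequality $\operatorname{Var}f\le\mathbb E[\nabla f^\top(\nabla^2\Psi)^{-1}\nabla f]$ [22] now gives
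$$\langle(I-K)^{-1}w,w\rangle=a(u^*,u^*)=\operatorname{Var}X_j\le\frac1{m+\lambda_j}.$$

Let $Q$ be a polynomial of degree at most $r$ with $Q(1)=1$. Then $u^*-Q(K)u^*$ is a polynomial in $K$ of degree at most $r-1$ applied to $w$. Its components in $B$ vanish, so
$$\operatorname{Var}\big(\mathbb E[X_j\mid X_B]\big)\le\mathbb E\big[(\delta Q(K)u^*)^2\big]\le\langle Q(K)^2(I-K)^{-1}w,w\rangle. \tag{A.1}$$

Let $\mathsf C_r$ be the Chebyshev polynomial of the first kind. It is bounded by one on $[-1,1]$, and $\mathsf C_r(1/\beta)=\cosh(r\theta)$. Taking $Q(z)=\mathsf C_r(z/\beta)/\cosh(r\theta)$ gives the first bound.

For the second, take $Q(z)=z\,\mathsf C_{r-1}(z/\beta)/\cosh((r-1)\theta)$. The definition of $K$ gives $|\langle Kw,v\rangle|\le\beta\sqrt c\,\|v\|/(c+\lambda_j)$. Therefore (A.1) is at most
$$\frac{\|Kw\|^2}{(1-\beta)\cosh^2((r-1)\theta)}\le\frac{\beta^2c^2}{m(c+\lambda_j)^2\cosh^2((r-1)\theta)}.$$
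To conclude, use $\beta\cosh(r\theta)\le2\cosh((r-1)\theta)$ and $c\ge m$. ∎

### A.2 Proof of Theorem 3.1(a)

Choose $\phi$ attaining $\operatorname{scol}_{r-1}^T$, use its stages, and set $\mathcal N_j=R_{r-1}^\phi(j)$. Fix $j$ and a level $\ell$, and write
$$\mathcal N=\mathcal N_j,\qquad F=\{\phi<\phi(j)\},\qquad B=\{\phi\le\phi(j)\}\setminus\mathcal N.$$
At time $\tau_j(\ell)$ the observations are $Y_{\mathcal N}$ and $Y_B$. The latter is a function of $X_B$ and independent noise, so Jensen's inequality gives
$$\Delta_j(\ell)\le\mathbb E\operatorname{Var}\big(\mathbb E[X_j\mid Y_{\mathcal N},X_B]\ \big|\ Y_{\mathcal N}\big).$$

Conditioning on $Y_{\mathcal N}$ fixes the coordinates in $\mathcal N\cap F$. The remaining coordinates have a law of the form in Lemma A.1, on the graph $\mathsf G-(\mathcal N\cap F)$ and with $\lambda_j=\ell$.

A shortest path from $j$ to $B$ in this graph has no interior vertex in $B\cup(\mathcal N\cap F)$, which contains $F$. If its length were at most $r-1$, its endpoint would belong to $R_{r-1}^\phi(j)=\mathcal N$. So the distance is at least $r$. Lemma A.1 and $\cosh^{-2}(r\theta)\le4\rho^{2r}$ yield
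$$e_j\le2\rho^{2r}\int_m^\infty\min\Big\{\frac1u,\frac{(M+m)^2}{mu^2}\Big\}\mathrm du=2\rho^{2r}\big(2\log(\kappa+1)+1\big)=C_\kappa\rho^{2r}.\qquad∎$$

### A.3 The cost of one omitted coordinate

Fix a design and $h>0$. A path $\omega$ from $j$ to $i$ is an *$h$-witness for $j$ at level $\ell$* if $i\notin\mathcal N_j$ and, at time $\tau_j(\ell)$,
$$\lambda_i\ge h,\qquad \lambda_v\le2h\quad\text{for all other vertices }v\text{ of }\omega.$$
By monotonicity, the levels at which a given path is a witness form an interval.

**Lemma A.2.** *Let $p=\mathsf N(0,P^{-1})$, where $P\succeq mI$ has nonpositive off-diagonal entries. Let $\omega$ be an $h$-witness for $j$ at level $\ell$ with endpoint $i$, and let $P_\omega$ be the principal submatrix on its vertices. Then*
$$\Delta_j(\ell)\ge\frac{\big[(P_\omega+2hI)^{-1}\big]_{ij}^2}{1/h+1/m}.$$

*Proof.* Let $\Sigma=\operatorname{Cov}(X\mid Y_{\mathsf V\setminus\{i\}})$ at time $\tau_j(\ell)$. Since $i\notin\mathcal N_j$, orthogonality and Gaussian regression give
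$$\Delta_j(\ell)\ge\mathbb E\big|\mathbb E[X_j\mid Y]-\mathbb E[X_j\mid Y_{\mathsf V\setminus\{i\}}]\big|^2=\frac{\Sigma_{ij}^2}{\Sigma_{ii}+1/\lambda_i}.$$
The denominator is at most $1/m+1/h$. After deleting the coordinates $v\ne i$ with $\lambda_v=\infty$, the matrix $\Sigma$ is the inverse of $P+\operatorname{diag}(\lambda_v1_{v\ne i})$.

Write a positive definite matrix with nonpositive off-diagonal entries as $\mathsf D-\mathsf A$, where $\mathsf D$ is its diagonal. Its inverse is
$$\sum_{s\ge0}(\mathsf D^{-1}\mathsf A)^s\mathsf D^{-1}, \tag{A.2}$$
which converges by the Perron–Frobenius theorem. Each entry is a sum of nonnegative weights of walks. It can only decrease when we pass to a principal submatrix or increase the diagonal. Hence $\Sigma_{ij}\ge[(P_\omega+2hI)^{-1}]_{ij}\ge0$. ∎

**Lemma A.3.** *Let $h=m/r$. Suppose a path of length at most $r$ is an $h$-witness for $j$ on a set of levels of measure at least $\eta h$. Then some Gaussian $p\in\mathcal P(\mathsf G)$ has*
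$$e_j\ge\frac{\eta\,\rho^{2r}}{500\,\kappa r^2}.$$

*Proof.* Let $d\le r$ be the length of the path $\omega$. Put $A_{uv}=(\deg u\,\deg v)^{-1/2}$ for consecutive vertices, with degrees taken in the path, and set the other entries to zero. The eigenvalues of $A$ are $\cos(\pi l/d)$ for $0\le l\le d$. Take
$$P_\omega=\frac{M+m}2I-\frac{M-m}2A,\qquad P=P_\omega\oplus mI.$$
Then $\mathsf N(0,P^{-1})\in\mathcal P(\mathsf G)$.

The entries of $A$ along the path have product $2^{1-d}$, and the eigenvalues give $\det(\cosh\vartheta\,I-A)=2^{1-d}\sinh\vartheta\,\sinh(d\vartheta)$. Define $\vartheta>0$ by $\cosh\vartheta=\cosh\theta+4h/(M-m)$. Cramer's rule gives
$$\big[(P_\omega+2hI)^{-1}\big]_{ij}=\frac1{\sqrt{(M+2h)(m+2h)}\,\sinh(d\vartheta)}.$$
Convexity of $\cosh$ gives $\vartheta-\theta\le2h/\sqrt{Mm}\le2/r$. This entry is therefore at least $2\rho^r/(3\mathrm e^2\sqrt{Mm})$.

Since $1/h+1/m\le2r/m$, Lemma A.2 gives $\Delta_j(\ell)\ge2\rho^{2r}/(9\mathrm e^4Mr)$ at each of the given levels. Integrate in (2.1) and use $9\mathrm e^4<500$. ∎

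### A.4 Proof of Theorem 3.1(b) and (c)

Fix a design with $d_{\rm eff}\le k$.

**Part (b).** Let $\phi$ give the stages, and put $h=m/r$. There are $j$ and $i\in R_r^\phi(j)\setminus\mathcal N_j$. When $j$ is at level $\ell\in[h,2h]$, the vertex $i$ is at level $\ell$ or $\infty$. The interior vertices of the connecting path are at level $0$ or $\ell$. So Lemma A.3 applies with $\eta=1$.

**Part (c), first bound.** Put $h=m/r$. Call $j$ *exposed* at level $\ell$ if it has an $h$-witness of length at most $r$ at that level. We claim that some vertex is exposed at every level in $[h,2h]$.

Otherwise, choose for each $v$ a level $\ell_v\in[h,2h]$ at which it is not exposed, and put $\phi(v)=\tau_v(\ell_v)$. Let $i\in R_r^\phi(j)$ with $i\ne j$. At time $\phi(j)$ we have $\lambda_i\ge\ell_i\ge h$. Each interior vertex $v$ of the connecting path has $\lambda_v\le\ell_v\le2h$. As $j$ is not exposed at level $\ell_j$, we must have $i\in\mathcal N_j$. Thus $R_r^\phi(j)\subseteq\mathcal N_j$ for all $j$, contradicting $k<\operatorname{scol}_r$.

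Fix a vertex $j$ as in the claim. Its witness may change with the level, and we need one that persists. For each $v\in\mathcal N_j\setminus\{j\}$, the condition $\lambda_v(\tau_j(\ell))\le2h$ changes its truth value at most once as $\ell$ increases. There are at most $k-1$ such conditions. Hence none of them changes on some open interval $(\ell_-,\ell_+)\subset[h,2h]$ of length at least $h/k$.

Take $\ell_0$ in this interval and a witness $\omega$ at level $\ell_0$. For $\ell\in[\ell_0,\ell_+)$, follow $\omega$ from $j$ to its first vertex that lies outside $\mathcal N_j$ and has level at least $h$ at time $\tau_j(\ell)$. Such a vertex exists, because the endpoint qualifies. The preceding vertices outside $\mathcal N_j$ have level below $h$. Those in $\mathcal N_j$ still have level at most $2h$, by the choice of the interval. So this initial segment is a witness at level $\ell$.

There are at most $r$ initial segments. One of them is therefore a witness on a set of measure at least $(\ell_+-\ell_0)/r$. Apply Lemma A.3 and let $\ell_0\downarrow\ell_-$ to obtain
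$$\sup_pe_j\ge\frac{\rho^{2r}}{500\,\kappa kr^3}.$$

**Part (c), second bound.** Put $h=m/(2r)$ and $\phi(v)=\tau_v(2h)$. Some set $R=R_r^\phi(o)$ has more than $k$ elements. Let $j\in R$ maximize $\tau_j(h)$, and choose $i\in R\setminus\mathcal N_j$.

Join $j$ to $o$ and $o$ to $i$ by the paths of Definition 2.2, and remove loops. This gives a path of length at most $2r$ whose interior vertices satisfy $\phi(v)\ge\phi(o)\ge\phi(j)$. For such $v$ and every $\ell\in[h,2h]$,
$$\tau_i(h)\le\tau_j(h)\le\tau_j(\ell)\le\tau_j(2h)\le\tau_v(2h).$$
The path is thus an $h$-witness at all these levels. Lemma A.3, with $2r$ in place of $r$ and $\eta=1$, gives $e_j\ge\rho^{4r}/(2000\kappa r^2)$ for some Gaussian target. ∎

## Appendix B. Proofs in Section 4

### B.1 Proof of Theorem 4.1

It suffices to treat finite $T$ with constants independent of $T$. Indeed, $\operatorname{scol}_r^T=\operatorname{scol}_r$ for $T\ge D$, and $a_T\to a_\infty$.

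**Scales.** Given $L\ge1$, define $L_T=1$ and $L_{s-1}=(L^{a_T}L_s)^{1/\nu}$. Then
$$\log L_s=a_T\big(\nu^{-1}+\dots+\nu^{-(T-s)}\big)\log L,$$
so $L=L_0\ge\dots\ge L_T=1$. Let $b_s$ be the largest power of two not exceeding $L_s$. Then $b_s$ divides $b_{s-1}$, $b_T=1$, and
$$2^{-\nu}L^{a_T}\le\frac{b_{s-1}^\nu}{b_s}\le2L^{a_T},\qquad s\in[T]. \tag{B.1}$$
The side of a cube will mean its number of vertices in each direction.

**Upper bound.** Take $L=r$. Let $\phi(x)$ be the least $s\ge1$ such that some coordinate of $x$ is divisible by $b_s$.

Suppose $\phi(j)=s$. If $s\ge2$, the walls $\{\phi\le s-1\}$ confine $R_r^\phi(j)$ to a cube of side $b_{s-1}+1$. If $s=1$, the set lies in a cube of side $2r+1\le4b_0$. In both cases it lies in the intersection of $\{\phi\le s\}$ with a cube of side $4b_{s-1}$. Hence
$$|R_r^\phi(j)|\le\nu\,\frac{(4b_{s-1})^\nu}{b_s}\le2\nu4^\nu r^{a_T}.$$

**Lower bound.** Let $c_\nu=(4\nu)^{-\nu}/(\nu2^{\nu+2})$. Since $a_T\le\nu$, the bound is trivial for $r<4\nu$. Otherwise take $L=r/(4\nu)$. Suppose, for a contradiction, that $\phi:[n]^\nu\to[T]$ satisfies
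$$k:=\max_j|R_r^\phi(j)|<c_\nu r^{a_T}\le\frac{L^{a_T}}{\nu2^{\nu+2}}.$$
By (B.1),
$$\nu k\,\frac{b_s}{b_{s-1}^\nu}\le\frac14,\qquad s\in[T]. \tag{B.2}$$

For a vertex $o$, let $Z(o,s)$ be the set of vertices $i$ with $\phi(i)\le s$ that end a walk from $o$ of length at most $r/2$ whose other entries all have $\phi\ge s$. Then
$$|Z(o,s)|\le k. \tag{B.3}$$
Indeed, if $j$ maximizes $\phi$ on this set, joining walks at $o$ shows that $Z(o,s)\subseteq R_r^\phi(j)$.

Let $\omega(x,y)$ be the path from $x$ to $y$ that corrects the coordinates in the order $1,\dots,\nu$. For $s=0,\dots,T$, we construct a cube $Q_s$ of side $b_s$ and a vertex $o_s\in Q_s$ such that
$$\Gamma_s=\big\{y\in Q_s:\ \omega(o_s,y)\subseteq\{\phi>s\}\big\}$$
contains at least half of $Q_s$. For $s=T$ this is the desired contradiction, since $\{\phi>T\}$ is empty. For $s=0$, any cube of side $b_0\le n$ and any of its vertices will do.

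Given $Q_{s-1}$ and $o_{s-1}$, put $Z=Z(o_{s-1},s)$ and split $Q_{s-1}$ into subcubes of side $b_s$. Choose $x$ uniformly in $Q_{s-1}$, and choose $y$ uniformly in the subcube containing $x$.

For each direction, the axis-parallel lines of the subcubes partition $Q_{s-1}$ into $b_{s-1}^\nu/b_s$ lines. The segment of $\omega(x,y)$ in that direction lies on a uniformly distributed one of them. By (B.2) and (B.3), $\omega(x,y)$ meets $Z$ with probability at most $1/4$. Conditionally on $x\in\Gamma_{s-1}$, the probability is at most $1/2$. So there is an $x\in\Gamma_{s-1}$ such that $\omega(x,y)$ avoids $Z$ for at least half of the $y$ in its subcube.

Every such path lies in $\{\phi>s\}$. If not, let $i$ be its first vertex with $\phi(i)\le s$. Follow $\omega(o_{s-1},x)$, and then $\omega(x,y)$ up to $i$. This walk has length at most $2\nu b_0\le r/2$, and all entries before the last have $\phi\ge s$. Hence $i\in Z$, which is impossible.

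Taking $o_s=x$, and $Q_s$ the subcube containing it, completes the induction. ∎

### B.2 Proof of Theorem 4.3

Consider first a deterministic design, and set $T=\infty$ if its schedule is not staged. Let $1\le r\le n$, and suppose that all receptive fields have fewer than $c_\nu r^{a_T}$ elements.

Fix $\ell\in[1,2]$ and put $\phi(v)=\tau_v(\ell)$. This function has at most $T$ values. The lattice contains at least $D/(2r)^\nu$ disjoint cubes of side $r$. By Theorem 4.1, each cube contains a vertex $j$ and a vertex $i\in R_r^\phi(j)$ that $j$ does not read at level $\ell$.

At time $\tau_j(\ell)$, the vertex $i$ has level at least $\ell$, and the other vertices of the connecting path $\omega$ have level at most $\ell$. So $\omega$ is a $1$-witness.

Let $P=I+g\mathsf L\succeq I$ and $b=3+2\nu g$. The diagonal entries of $P+2I$ are at most $b$. Keeping only the walk $\omega$ in (A.2) gives
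$$\big[(P_\omega+2I)^{-1}\big]_{ij}\ge b^{-1}(g/b)^r .$$
Apply Lemma A.2 with $m=h=1$, sum over the cubes, and integrate over $\ell\in[1,2]$. This gives
$$\frac1D\sum_je_j\ge\frac{(g/b)^{2r}}{4b^2(2r)^\nu}\ge\mathrm e^{-Cr} \tag{B.4}$$
for some $C=C(\nu,g)\ge1$. Each level was treated separately, so the receptive fields may depend on the level. The bound holds for every deterministic design with fields of this size, and hence also after averaging over random designs.

Finally, take $r=\lfloor\log(1/\varepsilon)/(2C)\rfloor\le n$. If $r\ge1$, then $\mathrm e^{-Cr}\ge\sqrt\varepsilon>\varepsilon$, so (B.4) forces
$$d_{\rm eff}\ge c_\nu r^{a_T}\ge c_\nu(4C)^{-\nu}\log^{a_T}(1/\varepsilon).$$
If $r=0$, the last expression is at most $1\le d_{\rm eff}$. ∎
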